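# On the Absence of Closed Forms for the Relevance-Complexity Region of Generic Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relevance-complexity region of the scalable information bottleneck is known explicitly for Gaussian and doubly symmetric binary sources, whereas general discrete sources are treated numerically. We prove that almost every finite source has no explicit formula. A function is called explicit if it can be built by field operations, differentiation, solving algebraic differential equations of order at most two, solving linear differential equations of any order, composition and inversion. We consider channels from observation to label with positive entries and distinct rows. First, for a binary observation, the boundary curve of the region is explicit if and only if the channel is symmetric. Second, on any finite alphabets and for almost every channel, the high-rate part of the curve is nowhere explicit. This remains true if a prescribed countable family of differentially algebraic functions is also allowed. Finally, the minimum classification error at a given complexity is always piecewise explicit.

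## I. Introduction

A representation $U$ of an observation $Y$ should predict a label $X$ well and be cheap to describe. The information bottleneck (IB) [1] measures these two qualities by the relevance $I(X;U)$ and the complexity $I(Y;U)$. Mahvari, Kobayashi and Zaidi [2] studied a scalable version, in which the description is refined over $T$ stages. They gave explicit regions for a binary symmetric source and a Gaussian source, and proposed an iterative algorithm for other discrete sources.

We ask which finite sources have an explicit region. The notion of a formula must be broad for this question to be useful. The binary formula of [2] contains the inverse of the binary entropy, and water-filling solutions contain inverse functions too. We therefore allow arbitrarily nested inversions, together with a large supply of special functions.

For a binary observation and a positive channel with distinct rows, we give a complete answer: a formula exists exactly when the channel from $Y$ to $X$ is symmetric. In particular, if $Y=X\oplus N$ with independent noise of crossover probability in $(0,1/2)$, any nondegenerate bias in $X$ destroys the closed form. On arbitrary finite alphabets, almost every channel has no formula at high rates, and no countable list of further differentially algebraic functions changes this.

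The known formulas come from Mrs. Gerber's lemma [3], its extension to symmetric channels [4], the envelope method of Witsenhausen and Wyner [5], and the Gaussian theory [6]. Tang and Chen [7] proved that binary representations suffice for binary observations, and we use their curvature identity. Successive refinability of binary pairs was studied in [8]. Agmon [9] derived a differential equation for IB solutions. The NP-hardness result of [10] concerns growing alphabets and does not address formulas for a fixed source. The closest impossibility result we know excludes Liouvillian formulas for the relative entropy of entanglement [11]. That class of formulas is not closed under inversion.

Our proof uses the differential forms of Ax [12] and Rosenlicht [13]; see [14] for a recent development. Descent along a tower of fields follows the irreducibility proofs for Painlevé equations [15]. To handle inversion, we combine the jet argument of Pillay and Ziegler [16] with a rigidity property of the IB equations.

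Logarithms are natural, $h$ is the binary entropy, and $[m]=\{1,\dots,m\}$. Probability vectors are rows, and $e_u$ is the $u$th unit vector. We write $\operatorname{td}(a/F)$ for the transcendence degree of $F(a)$ over $F$.

## II. Problem Formulation

Let $Y\in[m]$ and $X\in[k]$, with $m,k\ge2$. Let $p$ be the law of $Y$, and let $W$ be the matrix with rows $W_y=P_{X|Y=y}$. We assume throughout that **$p$ and $W$ have positive entries and the rows of $W$ are distinct**. Put $D_{yu}=D(W_y\|W_u)$. For $m=2$, we call $W$ *symmetric* if, after proportional columns are added together, exchanging the rows permutes the columns.

By [2, Theorem 1 and Remark 1], the $T$-stage region is given by

$$R_1+\dots+R_t\ge I(Y;U_t),\qquad \Delta_t\le I(X;U_t),\qquad t\in[T],$$

over Markov chains $X-Y-U_T-\dots-U_1$. Its section $R_2=\dots=R_T=0$, $\Delta_1=\dots=\Delta_T$ is bounded by the curve

$$\Delta^*(R)=\max\{I(X;U): I(Y;U)\le R,\ X-Y-U\}.$$

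A formula for the boundary of the region, for any $T$, thus includes a formula for $\Delta^*$.

A function is *differentially algebraic* if it satisfies a nontrivial polynomial differential equation.

**Definition.** Let $\mathcal L$ be a set of differentially algebraic germs. The *$\mathcal L$-explicit* functions form the smallest class of meromorphic germs in one variable that contains $\mathcal L$, the identity and all complex constants, and is closed under:

- **(E1)** field operations, differentiation and analytic continuation;
- **(E2)** solving $P(f,f',f'')=0$, where $P$ is a nonzero polynomial with coefficients in the class;
- **(E3)** solving monic linear differential equations of any order with coefficients in the class;
- **(E4)** composition and local inversion.

When $\mathcal L$ is empty, we say *explicit*. A real function is explicit at a point if it agrees nearby with an explicit germ.

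Explicit functions include all elementary, hypergeometric, elliptic and Painlevé functions, their integrals, $h^{-1}$, and Lambert's function. A nonconstant curve with an explicit parametrization $(R(s),\Delta(s))$ is explicit wherever $R'(s)\ne0$. The constants in a formula may depend on the source in any way.

## III. Non-Explicitness of the Relevance-Complexity Region

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) Let $m=2$. If $W$ is symmetric, then $\Delta^*$ is explicit at every point of $(0,H(Y))$. Otherwise it is explicit at no point of that interval.*

*(b) Suppose the numbers $D_{yu}$, $y\ne u$, are linearly independent over $\mathbb Q$. Then for every $p$ there is $R_0<H(Y)$ such that $\Delta^*$ is explicit at no point of $(R_0,H(Y))$.*

*(c) Fix $m$, $k$ and a countable set $\mathcal L$ of differentially algebraic germs. For Lebesgue almost every $W$ and every $p$, there is $R_0<H(Y)$ such that $\Delta^*$ is $\mathcal L$-explicit at no point of $(R_0,H(Y))$.*

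**Remark 1.** The theorem also excludes piecewise formulas. It does not exclude implicit descriptions by equations in several variables, such as (1) below. It does not cover formulas involving functions that are not differentially algebraic, such as the gamma function. For $m\ge3$ it makes no claim about low rates.

This section reduces the theorem to an algebraic independence property of the optimal encoder. Section IV verifies that property.

### A. The Optimal Encoder at High Rate

**Lemma 1.** *For large $\beta$, the Lagrangian $I(Y;U)-\beta I(X;U)$ has a minimizer with $U\in[m]$ whose posteriors $q_u=P_{Y|U=u}$ are analytic in $\beta$ and do not depend on $p$. With $r_u=q_uW$, they satisfy*

$$q_u(y)=w_y\,e^{-\beta D(W_y\|r_u)}\sim e^{-\beta D_{yu}}\qquad(\beta\to\infty)\tag{1}$$

*for suitable $w_y=w_y(\beta)$. Its complexity $R(\beta)$ and relevance $\Delta(\beta)$ satisfy $\Delta=\Delta^*(R)$, $R'=\beta\Delta'$ and $R\to H(Y)$. The functions $R$ and $\beta$ are algebraically independent over $\mathbb C$.*

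*Proof.* Use the entries $q_u(y)$, $y\ne u$, as coordinates on stochastic matrices. On the box $0\le q_u(y)\le\beta^{-2}$, consider the map

$$q_u(y)\mapsto q_y(y)\,e^{\beta D(W_y\|r_y)-\beta D(W_y\|r_u)}=e^{-\beta D_{yu}}(1+O(1/\beta)).$$

It preserves the box and has exponentially small Jacobian. Its unique fixed point is analytic in $\beta$ by the implicit function theorem. This gives (1), with $w_y=q_y(y)e^{\beta D(W_y\|r_y)}\to1$.

Let $\Phi(r)=\sum_yw_ye^{-\beta D(W_y\|r)}$, so that $\Phi(r_u)=1$. A maximizer of $\Phi$ on the simplex is interior and satisfies

$$r=\Phi(r)^{-1}\sum_yw_ye^{-\beta D(W_y\|r)}W_y.$$

Since $\Phi(r)\ge1$, we have $D(W_u\|r)=O(1/\beta)$ for some $u$. On a fixed small ball about $W_u$, the right side has exponentially small Jacobian, so its only fixed point there is $r_u$. Hence $\Phi\le1$.

By the log-sum inequality, every probability vector $\tilde q$ satisfies

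$$\sum_y\tilde q(y)\Big[\log\frac{\tilde q(y)}{w_y}+\beta D(W_y\|\tilde qW)\Big]\ge-\log\Phi(\tilde qW)\ge0,$$

with equality at each $q_u$. Averaged over the posteriors of any $U$, the left side is the Lagrangian plus a constant. Since $q\to I$, the vector $p$ is a positive mixture of the $q_u$, and this mixture is optimal.

For fixed $\beta$, the function $R(\cdot)-\beta\Delta(\cdot)$ is minimal at $\beta$, which gives $R'=\beta\Delta'$. Finally, $H(Y)-R=H(Y|U)$ is positive and exponentially small, so it is not an algebraic function of $\beta$. ∎

Fix $R_0<H(Y)$ such that these $R(\beta)$ cover $(R_0,H(Y))$. We call $W$ **free** if the functions $q_u(y)$, $y\ne u$, are algebraically independent over $\mathbb C$.

### B. The IB Equations in a Differential Field

All fields below contain $\mathbb C$, and all differential fields have constant field $\mathbb C$. Each such field embeds in its differential closure $M$, which is algebraically closed and still has constants $\mathbb C$ [17].

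Let $\Omega=\Omega_{M/\mathbb C}$ be the space of Kähler differentials, and let $\Omega_F$ be the $M$-span of the $da$ with $a\in F$. Elements are algebraically independent over $F$ exactly when their differentials are linearly independent modulo $\Omega_F$. Define

$$\iota(a\,db)=ab',\qquad\nabla(a\,db)=a'\,db+a\,d(b').$$

Then $\nabla$ makes $\Omega$ a differential module, and $\Omega_F$ is a submodule when $F$ is a differential subfield. An element killed by $\nabla$ is *flat*. We use three standard facts.

- **(F1)** In a differential module, the $M$-linear relations among flat elements are spanned by $\mathbb C$-linear relations. Hence, in a module with a flat basis, every differential submodule is spanned by $\mathbb C$-combinations of that basis [18, Ch. 1–2].
- **(F2)** Let $F\subset M$ be algebraically closed, and let $c_i\in\mathbb C$ be linearly independent over $\mathbb Q$. If $dg_0+\sum_{i\ge1}c_i\,dg_i/g_i\in\Omega_F$, then $g_0$ and all $g_i$ lie in $F$ [13, Prop. 4].
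- **(F3)** A linear differential system over $K\subset M$ has a fundamental matrix in $M$. Its entries generate a Picard–Vessiot extension $\tilde K$, whose Galois group $G$ is linear algebraic and has fixed field $K$. If $K$ is algebraically closed, then $G$ is connected. For a closed connected solvable $H\subset G$, the field $\tilde K^H$ is algebraically closed in $\tilde K$, and $\tilde K/\tilde K^H$ is a tower of differential extensions of transcendence degree at most one [18, Ch. 1].

For the rest of this section, add together proportional columns of $W$ and delete a constant column if there is one. This does not affect (1). The rows remain positive and distinct with a common sum, so no two are proportional.

Let $j$ range over the disjoint union of the two alphabets, and write $f_{uy}=q_u(y)$ and $f_{ux}=r_u(x)$. A **solution** is a tuple $(\beta,q,L)$ in $M$ with the following properties. The matrix $q$ has row sums one and algebraically independent off-diagonal entries. Moreover $L_{uj}'=f_{uj}'/f_{uj}$, and

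$$\ell=\beta\theta,\qquad \ell_{uy}=L_{uy}-L_{1y},\qquad\theta_{uy}=\sum_xW_y(x)(L_{ux}-L_{1x})\qquad(u\ge2).\tag{2}$$

Put $z=(\ell,\theta)$, and call $(q,z)$ the **core** of the solution. If $W$ is free, Lemma 1 provides a solution with $L=\log f$.

Fix a solution. For $v\in\mathcal A=\mathbb C^{m\times m}\times\mathbb C^{m\times k}$, put

$$\lambda(v)=\sum v_{uj}\,dL_{uj},\qquad\mu(v)=\sum v_{uj}\frac{df_{uj}}{f_{uj}},\qquad\omega(v)=\lambda(v)-\mu(v).$$

The form $\omega(v)$ is flat and is killed by $\iota$. We write $v\cdot L=\sum v_{uj}L_{uj}$, and $f^v=\prod f_{uj}^{v_{uj}}$ for integer $v$. Linear maps and subspaces are extended to $M$-scalars when needed. For a subspace $V\subset\mathcal A$, let $\hat V$ be the smallest subspace that contains $V$ and is spanned by integer vectors. Define

$$Z=\Big\{c\in\mathbb C^{m\times m}:\sum_uc_u=0\Big\},\qquad Z_0=\{c\in Z:cW=0\},\qquad E=Z\times ZW.$$

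We identify $Z$ with $Z\times\{0\}$. The codimension of $Z_0$ in $Z$ is $\rho=(m-1)\operatorname{rank}W\ge2$.

**Lemma 2.** *The off-diagonal entries of $q$, together with $\beta$, the $L_{1y}$ and the $L_{ux}$, are algebraically independent over $\mathbb C$.*

*Proof.* This is Ax's argument [12]. The $f_{uj}$ are nonconstant, pairwise non-proportional affine functions of independent variables. So $f^v\notin\mathbb C$ for every integer $v\ne0$. By (F2) and (F1), $\omega$ is injective over $M$. Its image lies in $\ker\iota$, whereas $dq_u(y)$ does not. Thus the solution has transcendence degree at least $\dim\mathcal A+1$. This is the number of listed elements, and by (2) they generate the solution. ∎

The differentials of the solution therefore span a direct sum $\Omega_{\rm sol}=\Omega_q\oplus\Omega_L$, where $\Omega_q$ is spanned by $dq$ and $\Omega_L$ by $d\beta$ and $dL$. Also $\Omega_{\rm sol}\cap\ker\iota=\omega(\mathcal A)$. The differentials of $z$ span $\lambda(E)$, and $\operatorname{td}(z/\mathbb C)=\rho+1$. Differentiating (2) shows that $\lambda(v)\in M\,d\beta$ exactly when $v=(c,-\beta cW)$ with $c\in Z\otimes M$. In that case

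$$\lambda(v)=\Big(\sum_{u,x}(cW)_{ux}L_{ux}\Big)d\beta.\tag{3}$$

For $v=(a,b)$, define $P_qv\in Z$ by

$$(P_qv)_{uy}=a_{uy}+q_u(y)\Big(\kappa_u+\sum_x\frac{W_y(x)b_{ux}}{r_u(x)}\Big).$$

Since $q$ is invertible, there is exactly one choice of the $\kappa_u$ that puts this matrix in $Z$. The relations $\sum_ydq_u(y)=0$ show that $\mu(v)=\mu(P_qv)$ and that $\mu:Z\to\Omega_q$ is an isomorphism. Put $J_qc=P_q(0,cW)$.

The operators $P_q$ and $J_q$ are rational in $q$ and regular at $q=I$, with $J_I=0$. An algebraic identity that holds at our generic $q$ holds for all complex matrices with row sums one near $I$.

**Lemma 3.** *Let $q$ range over such matrices.*

*(i) The images of the $J_q$ span $Z$. A subspace of $Z$ invariant under every $J_q$ either equals $Z$ or lies in $Z_0$.*

*(ii) If $V\subset E$ and $P_qV$ has dimension at most one modulo $Z_0$ for every $q$, then $V$ has dimension at most one modulo $Z_0$.*

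*Proof.* For $y\ne u$, let $\varepsilon_{uy}$ have entry $1$ at $(u,y)$, entry $-1$ at $(y,y)$, and zeros elsewhere. These matrices form a basis of $Z$. If $u\ne\bar u$, then $\varepsilon_{uy}$ and $\varepsilon_{\bar u\bar y}$ are independent modulo $Z_0$, because no two rows of $W$ are proportional.

Obtain $q$ from $I$ by replacing row $u$ with $e_u+\tau(e_y-e_u)$ and row $\bar u$ with $e_{\bar u}+\bar\tau(e_{\bar y}-e_{\bar u})$. The definition of $P_q$ gives

$$J_qc=\psi^\tau_{uy}(c)\,\eta+\psi^{\bar\tau}_{\bar u\bar y}(c)\,\bar\eta,\qquad
\psi^\tau_{uy}(c)=\tau\sum_x\frac{(W_y-W_u)(x)\,(c_uW)(x)}{(1-\tau)W_u(x)+\tau W_y(x)}.\tag{4}$$

Here $\eta$ and $\bar\eta$ do not depend on $c$, and they tend to $\varepsilon_{uy}$ and $\varepsilon_{\bar u\bar y}$ as $\tau,\bar\tau\to0$. When $\bar\tau=0$, we have $\eta=\varepsilon_{uy}$ exactly.

We need the following property.

(∗) *If $c_uW\ne0$, then $\psi^\tau_{uy}(c)\not\equiv0$ for some $y\ne u$. If $c_uW$ is a nonzero multiple of $W_u$, this holds for every $y\ne u$.*

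Write $c_uW=\alpha W_u+g$, with $g$ in the span of the $W_y-W_u$. These differences are orthogonal to $W_u$ in the inner product with weights $1/W_u(x)$. So $\psi^\tau_{uy}(c)/\tau\to\langle W_y-W_u,g\rangle$, which is nonzero for some $y$ if $g\ne0$. If $g=0$, then $\psi^\tau_{uy}(c)=-\alpha\tau^2\sum_x(W_y-W_u)^2(x)/r_u(x)$. This proves (∗).

(i) By (4) and (∗), an invariant subspace not contained in $Z_0$ contains some $\varepsilon_{uy}$. Row $y$ of $\varepsilon_{uy}W$ is $-W_y$. Hence suitable $J_q$ send $\varepsilon_{uy}$ to nonzero multiples of $\varepsilon_{y\bar y}$, for every $\bar y\ne y$. Iterating reaches every basis vector, which proves both assertions.

(ii) Otherwise we may assume that $\dim V=2$ and $V\cap Z_0=0$. Taking $q=I$ gives a nonzero $v=(a,cW)\in V$ with $a\in Z_0$. Then $cW\ne0$. Its rows sum to zero, so two of them, $u$ and $\bar u$, are nonzero. Choose $y$ and $\bar y$ by (∗).

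Let $v^*=(a^*,c^*W)\in V$, and work modulo $Z_0$. When only row $u$ is deformed, $P_qv$ is a nonzero multiple of $\varepsilon_{uy}$. So $P_qv^*$ is a multiple of $\varepsilon_{uy}$, and in the limit so is $a^*$. In the same way, $a^*$ is a multiple of $\varepsilon_{\bar u\bar y}$. Hence $a^*\in Z_0$ for every $v^*\in V$.

Now fix a small $\tau$ with $\psi^\tau_{uy}(c)\ne0$, and choose $v^*\ne0$ with $\psi^\tau_{uy}(c^*)=0$. The matrix $c^*W$ has a nonzero row other than row $u$. Use it as the second deformed row, in a direction given by (∗). Then $P_qv^*$ is a nonzero multiple of $\bar\eta$, while $P_qv$ has a nonzero $\eta$-component. They are independent, a contradiction. ∎

### C. Rigidity of the Core

The next lemma says that a differential field containing even a small part of the core must contain all of it, up to algebraic closure.

**Lemma 4.** *Let $F\subset M$ be an algebraically closed differential subfield that does not contain the core. Put $N=\Omega_{\rm sol}\cap\Omega_F$.*

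*(i) If $\beta\in F$, then $N=M\,d\beta$.*

*(ii) We have $\operatorname{td}(q,z/F)\ge3$, $\operatorname{td}(q/F)\ge1$ and $\operatorname{td}(z/F)\ge1$.*

*(iii) If $\operatorname{td}(q/F)<m(m-1)$, then $\beta\notin F$ and $\operatorname{td}(z/F)\ge\rho$. Equality then requires that $F$ contain a nonconstant $\mathbb C$-linear combination of the entries of $z$.*

*Proof.* Let $V=\{v\in\mathcal A:\omega(v)\in\Omega_F\}$. By (F1) in $\Omega/\Omega_F$, we have $N\cap\ker\iota=\omega(V)$. Hence $\dim N\le\dim V+1$. If $V=0$, all the claims follow from Lemma 2.

Suppose $V\ne0$. Expand each $v\in V$ in integer vectors with $\mathbb Q$-independent coefficients. Then (F2) gives $v\cdot L\in F$ for $v\in V$, and $f^v\in F$ for integer $v\in\hat V$. So $N$ contains $\lambda(V)\oplus\mu(\hat V)$. This sum contains $\omega(V)$ and is not contained in $\ker\iota$. Therefore

$$N=\lambda(V)\oplus\mu(\hat V),\qquad\dim N=\dim V+1.\tag{5}$$

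Let $C_\beta$ be the space of $c\in Z\otimes\mathbb C(\beta)$ with $(c,-\beta cW)\in V\otimes\mathbb C(\beta)$, and let $\nu$ be its dimension. Modulo $d\beta$, the space $\lambda(V)$ has dimension $\dim V-\nu$. By (5), $\dim\mu(\hat V)$ equals $\nu$ if $\beta\in F$, and $\nu+1$ otherwise.

**Step 1: $\beta\notin F$.** Suppose $\beta\in F$. Then $\nu\ge1$. Since $\beta$ is transcendental over $\mathbb C(q)$, the operator $I-\beta J_q$ is invertible, and comparing dimensions gives

$$P_q\hat V=(I-\beta J_q)C_\beta.$$

By Lemma 2, this is an identity between rational maps of the independent variables $\beta$ and $q$ into a Grassmannian. Letting $\beta\to0$ shows that $P_q\hat V$ is the constant subspace $C=\lim_{\beta\to0}C_\beta$. Setting $q=I$ in $(I-\beta J_q)C_\beta=C$ gives $C_\beta=C$. Thus $C$ is invariant under every $J_q$, and $V\supset C\times CW$.

Since $C=P_q\hat V\supset\hat C$, the space $C$ contains a nonzero integer matrix $c$. If $cW=0$, then (2) gives $c\cdot L=0$, which would make $f^c$ constant. Hence $C\not\subset Z_0$, and Lemma 3(i) gives $C=Z$. Then $V\supset E$, so $F$ contains the core, a contradiction. This also proves (i).

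**Step 2: Dimension count.** Since $d\beta\notin N$, equation (3) and Lemma 2 give $C_\beta\subset Z_0$. So $\dim(V\cap Z_0)=\nu$, and $P_q\hat V$ has dimension at most one modulo $Z_0$. It follows that $\operatorname{td}(q/F)\ge\rho-1$.

By Lemma 3(ii), $V\cap E$ has dimension at most one modulo $Z_0$. Since $Z_0\subset\ker\lambda\subset E$, the space $N\cap\lambda(E)=\lambda(V\cap E)$ has dimension at most one. If it is nonzero, it is spanned by $d(v\cdot L)$ for a constant $v\in E$. This proves (iii).

Finally, the sum in (5) is direct, so $\operatorname{td}(q,z/F)\ge(\rho-1)+\rho\ge3$. ∎

Let $s=(f^v)$, where $v$ runs over a basis of the integer vectors in $\hat E$. This is a point of an algebraic torus. Since $\mu(Z)=\Omega_q$, the matrix $q$ is algebraic over $\mathbb C(s)$.

**Lemma 5.** *Let $F$ be as in Lemma 4. Let $\Sigma$ be a set of field automorphisms of $M$ over $\mathbb C$ such that $\sigma(s)/s$ and $\sigma(z)-z$ have entries in $F$ for every $\sigma\in\Sigma$. Then at least one of the sets $\{\sigma(s)\}$ and $\{\sigma(z)\}$ is finite.*

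*Proof.* Suppose first that $\operatorname{td}(q/F)=m(m-1)$. Let $S$ be the Zariski closure of $s$ over $\mathbb C$. The point $s$ remains generic in $S$ over $F$, so $\sigma(s)/s$ belongs to the stabilizer of $S$ in the torus.

A vector in the Lie algebra of this stabilizer is a constant linear form $\xi$ on $\hat E$ that vanishes on $\hat E\cap\ker\mu$. Thus $\xi(v)=\xi(P_qv)$ identically in $q$. Taking $v=(0,cW)$ and comparing with $q=I$ gives $\xi(J_qc)=0$. By Lemma 3(i), $\xi$ vanishes on $Z$, and hence on $\hat E$. So the stabilizer is finite.

Otherwise Lemma 4(iii) applies. Suppose $\delta=(\delta_1,\delta_2)=\sigma(z)-z$ is nonzero. Applying $\sigma$ to $\ell=\beta\theta$ gives

$$(\sigma(\beta)-\beta)(\theta+\delta_2)=\delta_1-\beta\delta_2.$$

The right side is nonzero because $\beta\notin F$. So $z$ has entries in $F(\beta,\sigma(\beta))$, which forces $\operatorname{td}(z/F)=\rho=2$ and $m=2$.

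Now $z\in M^4$ lies on the nondegenerate quadric cone $Q(z)=\det(\ell,\theta)=0$. Let $\langle\cdot,\cdot\rangle$ be its polar form. By Lemma 4(iii), there is $v\in\mathbb C^4$ with $0\ne\langle z,v\rangle\in F$. Since $Q(z+\delta)=0$, we also have $\langle z,\delta\rangle\in F$.

If $\delta$ and $v$ were independent, $z$ would be a generic point over $F$ of an affine plane, and that plane would lie in the cone. Its direction would be maximal isotropic and orthogonal to $z$, so the plane would contain the origin. This is impossible, because $\langle\cdot,v\rangle$ is constant and nonzero on it. Thus $\delta=\gamma v$, and the equation $2\langle z,v\rangle+\gamma Q(v)=0$ determines $\gamma$. So $\sigma(z)$ takes at most two values. ∎

### D. Descent Through a Formula

A differential subfield $K\subset M$ **captures** the solution if the core is algebraic over $K$.

**Lemma 6.** *Suppose $K$ does not capture the solution.*

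*(i) Neither does a differential extension of $K$ of transcendence degree at most two, nor one generated by solutions of linear differential equations over $K$.*

*(ii) Suppose a second differential subfield $K^*$ does not capture it, and both fields are finitely generated over $\mathbb C$. Then their compositum does not capture it.*

*Proof.* (i) The first claim is Lemma 4(ii). For the second, we may take $K$ algebraically closed and consider a single Picard–Vessiot extension $\tilde K$ with connected group $G$. Suppose $\tilde K$ captures the solution.

For each Borel subgroup $H$, (F3) and the first claim show that $\tilde K^H$ captures it. Take the minimal polynomial over $\tilde K$ of an entry of the core. Its coefficients are algebraic over $\tilde K^H$, so they lie in $\tilde K^H$. Borel subgroups cover $G$, so the coefficients lie in $K$. This is a contradiction.

(ii) Suppose $KK^*$ captures the solution, and let $F$ be the algebraic closure of $K^*$. We construct automorphisms that contradict Lemma 5.

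**Step 1: Separating the forms.** The finite-dimensional differential module $\Omega_{K/\mathbb C}$ has a flat basis over a Picard–Vessiot extension $K_1$ of $K$. For constant $v\in E$, the form $\omega(v)$ is flat and lies in $\Omega_K+\Omega_F$. By (F1),

$$\omega(v)\equiv\eta_v\pmod{\Omega_F},\tag{6}$$

where $\eta_v$ is a sum of terms $a\,db$ with $a,b\in K_1$.

**Step 2: Separating the fields.** This step is the argument of [16]. Choose a finitely generated differential $\mathbb C$-algebra $A$ with fraction field $K_1$. Let $\mathfrak p$ be the kernel of the multiplication map $A\otimes_{\mathbb C}F\to M$, and let $B\subset F$ be its smallest field of definition over $\mathbb C$. Then $K_1B$ and $F$ are linearly disjoint over $B$.

Let $\mathfrak m$ be the kernel of $A\otimes K_1\to K_1$. Each quotient $(A\otimes K_1)/\mathfrak m^i$ is a finite-dimensional differential module over $K_1$. Adjoin to $K_1$ the coordinates of flat bases of all these modules, and call the resulting field $K_2$. By (i), $K_2$ does not capture the solution.

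Extend both ideals to $A\otimes M$. The ideal $\mathfrak p_M$ is differential and lies in $\mathfrak m_M$. It is prime because $F$ is algebraically closed. By (F1), each $\mathfrak p_M+\mathfrak m_M^i$ is defined over $K_2$. By Krull's intersection theorem, the intersection of these ideals is $\mathfrak p_M$. Hence $B\subset K_2$. Lemma 4(ii) now shows that neither $s$ nor $z$ is algebraic over $K_1B$.

**Step 3: Translation.** Let $\zeta$ be a transcendence basis of $F$ over $B$. It is finite and remains algebraically independent over $K_1B$. Each translation of $\zeta$ by a complex vector extends to an automorphism of $F$ over $B$. By linear disjointness, it extends further to a field automorphism $\sigma$ of $M$ that fixes $K_1B$.

The entries of $s$ and $z$ are algebraic over $K_1B(\zeta)$. In each of the two tuples, some entry is not algebraic over $K_1B$, so its minimal polynomial has a coefficient that depends on $\zeta$. Hence both $\{\sigma(s)\}$ and $\{\sigma(z)\}$ are infinite.

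On the other hand, $\sigma$ preserves $\Omega_F$ and fixes $\eta_v$. So (6) gives $\sigma\omega(v)-\omega(v)\in\Omega_F$ for every constant $v\in E$. By (F2), $\sigma(s)/s$ and $\sigma(z)-z$ have entries in $F$. This contradicts Lemma 5. ∎

For a germ $g$, let $K_g$ be the field generated over $\mathbb C$ by the variable, $g$ and the derivatives of $g$. Call $g$ **tame for $W$** if $K_g$ is finitely generated and captures no solution in any differential extension with constants $\mathbb C$.

**Proposition 2.** *Suppose $W$ is free and every member of $\mathcal L$ is tame for $W$. Then $\Delta^*$ is $\mathcal L$-explicit at no point of $(R_0,H(Y))$.*

*Proof.* Constants and the identity are tame by Lemma 2. Analytic continuation preserves $K_g$ up to isomorphism. By Lemma 6(ii), the compositum of the fields of finitely many tame germs captures no solution. Lemma 6(i) then gives closure of tameness under (E1)–(E3).

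The definition of a solution is unchanged when the derivation is multiplied by a nonzero element. The field $K_{g^{-1}}$ is isomorphic to $K_g$ with the derivation $d/dg$, so inversion preserves tameness. For a composition $\varphi\circ g$ with $g$ nonconstant, both $K_g$ and the pullback of $K_\varphi$ are differential fields for $d/dg$. Their compositum contains $K_{\varphi\circ g}$, and Lemma 6(ii) applies. Thus every $\mathcal L$-explicit germ is tame.

Suppose $\Delta^*$ were $\mathcal L$-explicit at a point of $(R_0,H(Y))$. Move to a nearby point $R(\beta)$ with $R'(\beta)\ne0$, and regard the solution from Lemma 1 as a tuple of germs in $R$. The field $K_{\Delta^*}$ contains $R$ and $\beta=1/(\Delta^*)'$. Moreover,

$$R=H(Y)+\sum_{u,y}(pq^{-1})_u\,q_u(y)L_{uy},$$

so $dR\in\Omega_{\rm sol}$. By Lemma 1, $dR$ and $d\beta$ are independent. Lemma 4(i) forces $K_{\Delta^*}$ to capture the solution, which contradicts tameness. ∎

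## IV. Examples

### A. Binary Example

Let $Y\in\{0,1\}$ and $\pi=P(Y=1)$, and add together proportional columns of $W$. Put $\delta=W_1-W_0$ and $r_\alpha=W_0+\alpha\delta$.

**Proposition 3.** *The curve $\Delta^*$ is analytic on $(0,H(Y))$, and the $T$-stage region is given by $\Delta_t\le\Delta^*(R_1+\dots+R_t)$, $t\in[T]$. If $W$ is symmetric, then*

$$\Delta^*(R)=H(r_\pi)-H\big(r_{h^{-1}(h(\pi)-R)}\big),\qquad 0<R<H(Y).\tag{7}$$

*If $W$ is not symmetric, then it is free.*

Formula (7) is classical [3]–[5]. Theorem 1(a) follows from Propositions 2 and 3, because an explicit germ of $\Delta^*$ would continue analytically to $(R_0,H(Y))$.

*Proof.* **Step 1: The curve.** By [5], the optimal posteriors are the contact points of the concave envelope of $\varphi_\beta(\alpha)=h(\alpha)-\beta H(r_\alpha)$ above $\pi$. As in [7],

$$\varphi_\beta''(\alpha)=\frac{\beta g(\alpha)-1}{\alpha(1-\alpha)},\qquad
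g(\alpha)=\alpha(1-\alpha)\sum_x\frac{\delta(x)^2}{r_\alpha(x)}=1-\sum_x\frac{W_0(x)W_1(x)}{r_\alpha(x)}.$$

The function $g$ is strictly concave and has simple zeros at $0$ and $1$. For $\beta\le1/\max g$, the function $\varphi_\beta$ is strictly concave. For larger $\beta$ it is concave, then convex, then concave, with infinite slopes at both ends. Its envelope then has a single chord, over an interval $[a,b]\subset(0,1)$ with $\varphi_\beta''(a),\varphi_\beta''(b)<0$. The implicit function theorem makes $a$ and $b$ analytic in $\beta$.

Put $G(\alpha)=-H(r_\alpha)$, which is strictly convex. Differentiating the tangency equations in $\beta$ gives

$$\varphi_\beta''(a)\,\dot a=\frac{G(b)-G(a)}{b-a}-G'(a)>0.$$

So $\dot a<0$, and similarly $\dot b>0$. For large $\beta$, Lemma 1 gives $a\sim e^{-\beta D_{10}}$ and $1-b\sim e^{-\beta D_{01}}$.

The condition $a<\pi<b$ therefore holds on a half-line of values of $\beta$. There $R$ is the gap at $\pi$ between $h$ and its chord over $[a,b]$. This gap has positive derivative and runs from $0$ to $H(Y)$. Hence $\Delta^*$ is analytic.

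The intervals $[a,b]$ are nested, so each optimal posterior is a mixture of the optimal posteriors at any higher rate. These mixtures define the required Markov chain and give the stated region. If $W$ is symmetric, uniqueness of the chord gives $b=1-a$, and (7) follows.

**Step 2: Dependence forces symmetry.** Suppose $a$ and $b$ are algebraically dependent. Use the derivation $d/da$, and let $F$ be the algebraic closure of $\mathbb C(a)$. Consider the matrix $z$ with rows

$$\ell=\Big(\log\frac{1-b}{1-a},\ \log\frac ba\Big),\qquad
\theta=\Big(\sum_xW_y(x)\log\frac{r_b(x)}{r_a(x)}\Big)_{y=0,1}.$$

Its entries have derivatives in $F$, so their differentials are flat modulo $\Omega_F$.

Suppose a constant combination $c\cdot z$ lies in $F$. Subtracting from $d(c\cdot z)$ the corresponding combination of logarithmic differentials gives a form in $\Omega_F\cap\ker\iota=0$. By (F2), $c\cdot z\in\mathbb C$. Together with (F1), this shows that $z$ is a generic point of the smallest affine space over $\mathbb C$ that contains it.

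Since $\ell=\beta\theta$, that affine space consists of singular matrices, and so does its linear span. A linear space of singular $2\times2$ matrices has a common left or right null vector. A left null vector would make $\beta$ constant. Hence a constant vector annihilates both $\ell$ and $\theta$. As $\theta\to(-D_{01},D_{10})$, this vector is proportional to $(1-\gamma,\gamma)$, where $\gamma=D_{01}/(D_{01}+D_{10})$.

Differentiate these two relations in $\beta$, using $\sum_x r_\gamma\delta/r_\alpha=(\gamma-\alpha)\sum_x\delta^2/r_\alpha$. We obtain

$$\frac{(\gamma-a)\dot a}{a(1-a)}=\frac{(\gamma-b)\dot b}{b(1-b)},\qquad
\frac{(\gamma-a)\dot a}{a(1-a)}\,g(a)=\frac{(\gamma-b)\dot b}{b(1-b)}\,g(b).$$

Thus $g(a)=g(b)$. Comparing exponential rates gives $D_{10}=D_{01}$, so $\gamma=1/2$. The relation for $\ell$ becomes $a(1-a)=b(1-b)$, whence $b=1-a$ and $g(\alpha)=g(1-\alpha)$ identically.

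The poles and residues of $\sum_x\delta(x)^2/r_\alpha(x)$ determine the nonconstant columns of $W$. Replacing $\alpha$ by $1-\alpha$ exchanges the rows. Hence $W$ is symmetric. ∎

**Remark 2.** Let $Y=X\oplus N$, with independent $X\sim\mathsf{Bern}(\alpha)$ and $N\sim\mathsf{Bern}(\epsilon)$, where $0<\alpha<1$ and $0<\epsilon<1/2$. The channel from $Y$ to $X$ has crossover odds

$$\frac{\alpha\epsilon}{(1-\alpha)(1-\epsilon)}\qquad\text{and}\qquad\frac{(1-\alpha)\epsilon}{\alpha(1-\epsilon)}.$$

These agree only when $\alpha=1/2$. So the uniform prior treated in [2] is the only prior for which this model has an explicit region.

### B. Generic Example

*Proof of Theorem 1(b).* By (1), distinct monomials in the $q_u(y)$, $y\ne u$, decay at distinct exponential rates. In any nonzero polynomial, one monomial dominates the rest. So $W$ is free, and Proposition 2 applies. ∎

*Proof of Theorem 1(c).* A nontrivial integer combination $\sum n_{yu}D_{yu}$ is analytic in $W$ and is not identically zero. Indeed, choose $u$ and the other rows so that $\sum_{y\ne u}n_{yu}W_y(1)\ne0$. The combination is then unbounded as $W_u(1)\to0$.

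Hence almost every $W$ satisfies the hypothesis of (b), has no constant or proportional columns, and has a first row with $\mathbb Q$-independent entries. Restrict attention to these channels. For them, $\hat E$ consists of all pairs of matrices with zero column sums. By Proposition 2, it suffices to show that a given differentially algebraic germ $g$ fails to be tame for only countably many such $W$.

The field $K_g$ is finitely generated. Let $F$ be its algebraic closure. By (F1), the flat forms of type $dg_0+\sum c_i\,dg_i/g_i$, with $g_0,g_i\in F$ and $c_i\in\mathbb C$, make up a finite-dimensional complex space. Let $\Gamma\subset F^\times$ be the group generated by the finitely many $g_i$, $i\ge1$, that occur in a basis.

If $F$ contains a core, then every $\omega(v)$ with constant $v\in E$ lies in this space. Express it in the basis, expand all coefficients over $\mathbb Q$, and apply (F2) over $\mathbb C$. This shows that a positive power of each ratio $f_{uj}/f_{1j}$ lies in $\mathbb C^\times\Gamma$. Up to constant factors, there are therefore only countably many possible tuples of ratios.

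It remains to show that such a tuple determines $W$. Suppose $W$ and $\tilde W$ give the same tuple. In the solution for $W$, put $\chi_x=L_{2x}-L_{1x}$. Comparing derivatives gives

$$\tilde\ell_{2y}=\beta\,W_y\cdot\chi+\text{const},\qquad\tilde\theta_{2y}=\tilde W_y\cdot\chi+\text{const}.$$

The vectors $\tilde\ell$ and $\tilde\theta$ are proportional, and $\beta$ and the $\chi_x$ are algebraically independent. The terms of top degree therefore satisfy

$$(W_y\cdot\chi)(\tilde W_{\bar y}\cdot\chi)=(W_{\bar y}\cdot\chi)(\tilde W_y\cdot\chi).$$

For $y\ne\bar y$ the rows $W_y$ and $W_{\bar y}$ are not proportional, so $\tilde W_y$ is proportional to $W_y$. Both sum to one, so $\tilde W=W$. ∎

## V. Application to Pattern Classification

In [2, Sec. VI], the classification error is bounded in terms of the relevance. For a single stage, the bound reads

$$P_e^*(R)\le1-e^{\Delta^*(R)-H(X)},\tag{8}$$

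where $P_e^*(R)$ is the least value of $P(\hat X\ne X)$ over chains $X-Y-\hat X$ with $I(Y;\hat X)\le R$. The right side of (8) is explicit only where $\Delta^*$ is. The left side behaves differently.

**Proposition 4.** *For every finite source, $P_e^*$ is explicit on each of finitely many open intervals that cover all but finitely many positive rates.*

*Proof.* Put $A_{yx}=e^{-\beta(1-W_y(x))}$. By the variational formula in [19],

$$G(\beta):=\min\big[I(Y;\hat X)+\beta P(\hat X\ne X)\big]=\min_\zeta\Big[-\sum_yp(y)\log\zeta_y\Big],$$

where $\zeta$ ranges over the convex hull of the columns of $A$. The minimizer is unique by strict convexity. Within that hull it is characterized by $\sum_yp(y)A_{yx}/\zeta_y\le1$ for all $x$. It is therefore a semialgebraic function of $A$.

A semialgebraic function is analytic and algebraic on each cell of a finite semialgebraic partition. A nonzero real exponential sum has finitely many zeros, so $A(\beta)$ changes cell only finitely often. Between these changes, each $\zeta_y$ is algebraic over the field generated by the $A_{yx}(\beta)$, and $G$ is explicit.

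Since $P_e^*$ is convex, its graph consists of the arcs $(R,P_e)=(G-\beta G',G')$ and finitely many straight pieces. On each arc, $G''$ is algebraic over the same field of exponentials, so it vanishes identically or has finitely many zeros. Away from these zeros, (E4) applies. ∎

Thus, for every asymmetric binary channel covered by Theorem 1, and for almost every channel on any finite alphabets, the exact classification error has a piecewise explicit formula while its logarithmic-loss bound (8) has none.
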